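# Subgoal-Induced State Space Partitions Stop Growing in Every Minor-Free Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—A hierarchical learning agent can partition its state space using the subgoals it has solved, and refine the partition whenever a new task is inconsistent with it. This paper determines when that process must stop. If the transition graph excludes the complete graph $K_h$ as a minor, then any sequence of goals causes at most $(h/\delta)^{O(h^2)}$ refinements at mean accuracy $\delta$. The bound is independent of the number of states, the number of actions, the discount factor and the transition probabilities. Consequently, boundedly many subgoals define one partition that represents the optimal value function of every goal. In addition, $n$ subgoal options have a $\delta$-stable partition with polynomially many blocks, where general environments need exponentially many. Excluding a minor is necessary for such guarantees, and so is a power of $1/\delta$ that grows with $h$. These results follow from an extension to stochastic control of the VC-dimension bounds for distances in minor-free graphs.

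**Index Terms**—Reinforcement Learning, Markov Decision Process, State Abstraction, Graph Minors.

## I. INTRODUCTION

Hierarchical reinforcement learning rests on the hope that a few solved tasks reveal a small representation which also serves later tasks. Asadi and Huber [1] built an agent around this idea. It discovers subgoals, learns options that reach them, and groups together states from which these options behave alike. When the values of a new task disagree with the grouping, it refines the affected blocks. In one of their experiments, 2900 states were reduced to 63 blocks on average.

Their analysis does not bound the number of blocks. Each new task can multiply that number, so the abstract state space might return to the flat one over the life of the agent. Whether this happens decides whether the abstraction has lasting value.

This paper shows that a condition on the graph of possible transitions prevents it. In every planar environment, and more generally in every environment that excludes a fixed minor, the number of refinements is bounded in terms of the accuracy and the excluded minor alone. The goals may be chosen by an adversary. No assumption is made about doorways, reversibility, mixing or smoothness. Conversely, no such bound holds for any subgraph-closed class of graphs that contains every graph as a minor.

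For deterministic environments, bounds of this kind can be derived from the theory of shortest paths in minor-free graphs. That theory exchanges the tails of two optimal paths where they meet. Under stochastic dynamics two trajectories meet only with some probability, and the exchange argument no longer applies. Its conclusion also fails, as Section VI shows.

The proof given here uses martingales instead. Along an optimal trajectory, differences of value functions make few large moves, however long the trajectory is. This forces the trajectories from many starting states through at most $h-2$ common regions of almost constant value. These regions resemble the funnels sought in [1], but they may contain many states, and their existence is proved.

## II. MARKOV DECISION PROCESS

An *environment* has a finite state set $S$, finite nonempty action sets, transition probabilities $P(s'|s,a)$, a background reward $R(s,a)$ of either sign, and a discount factor $0<\gamma<1$. Its Bellman operator is

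$$
(Tf)(s)=\max_a\Big[R(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s')\Big].
$$

An option $o$ is described by its expected discounted background reward $R(s,o)$ and its discounted termination distribution $F(s'|s,o)$, which has total mass at most one [2]. Primitive actions are special cases.

The *transition graph* $G$ is the simple undirected graph on $S$ that joins two states if some action can lead from one to the other. It has a *$K_h$ minor* if there are $h$ disjoint connected vertex sets, called branch sets, with an edge between every two. Otherwise the environment is *$K_h$-minor-free*.

Planar graphs are $K_5$-minor-free. This covers four-neighbor grid worlds with arbitrary obstacles, one-way passages and slip probabilities. Floors joined by a bounded number of stairways also exclude a fixed minor. Full three-dimensional grids and grids with crossing diagonal moves do not.

Throughout, $h\ge4$ and $0<\delta<1$. Constants hidden by $O(\cdot)$ are absolute.

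## III. REINFORCEMENT LEARNING WITH SPARSE TASKS

The tasks share one environment, and each adds rewards at a few places. We identify a task with its optimal value function.

**Definition 1** A *$k$-sparse task*, $k\ge1$, is a function $V:S\to[0,1]$ such that $V\ge TV$, with equality outside a set $Z_V$ of at most $k$ states.

This includes nonnegative bonus rewards at $k$ states, and optional terminal payoffs at $k$ states. The set $Z_V$ may differ from task to task. Any common bounded range of values can be reduced to $[0,1]$ by scaling and shifting the rewards.

The basic example is a *goal*. With $R=0$, let

$$
V_g(s)=\max_\pi E_s^\pi\big[\gamma^{\text{time to reach }g}\big].
$$

This is a 1-sparse task. The value under a constant step cost and a positive goal reward is an affine function of $V_g$.

**Definition 2** Tasks $V_1,\dots,V_d$ are *shattered with gap $\alpha$* if there are thresholds $\theta_i$ and states $s_x$, $x\in\{0,1\}^d$, such that $V_i(s_x)\ge\theta_i+\alpha/2$ when $x_i=1$ and $V_i(s_x)\le\theta_i-\alpha/2$ when $x_i=0$. The largest such $d$ is the *fat-shattering dimension* at scale $\alpha$.

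## IV. RELATED WORK

### A. State Abstraction

The partitions of [1] extend the approximately homogeneous partitions of Dean, Givan and Leach [3] to options. Splitting states because of inconsistent values goes back at least to McCallum [4].

For a single task, rounding optimal values gives an abstraction whose size is independent of $|S|$, as in Hutter's extreme aggregation [5]. Intersecting these abstractions gives a bound exponential in the number of tasks. Abstractions shared between tasks are studied by Abel et al. [6] and Vereecken et al. [7]. Hauskrecht et al. [8] obtain small abstract models from regions with few boundary states. An open grid has no decomposition into small regions with a bounded total boundary.

### B. Distances in Minor-Free Graphs

In a deterministic environment, $V_g(s)=\gamma^{\mathrm{dist}(s,g)}$. Chepoi, Estellon and Vaxès [9] and Bousquet and Thomassé [10] showed that balls in $K_h$-minor-free graphs have VC dimension at most $h-1$. Le and Wulff-Nilsen [11] extended this to directed graphs, and Karczmarz and Zheng [12] proved a pseudodimension version for weighted directed graphs. Joret and Rambaud [13] bound the number of distance profiles.

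These are the closest earlier results, and all concern shortest paths. To our knowledge, no bound independent of $|S|$ and $\gamma$ was known for general stochastic dynamics, even in the plane.

### C. Sources of the Techniques

Lemma 3 adapts the scattered-set argument of Atserias, Dawar and Kolaitis [14] from single vertices to connected regions. It uses random sampling in the manner of Clarkson and Shor [15]. Theorem 2 is deduced from Theorem 1 by an entropy increment, as in [16].

The passage from mean error to uniform error in Theorem 3 follows Moran and Yehudayoff [17]. General real-valued versions of that step appear in [18], [19]. Corollary 1 uses Maurey's sampling argument, and Theorem 5 uses the spherical cap construction from the metric entropy of convex sets [20].

## V. HIERARCHICAL STATE SPACE CONSTRUCTION

In this section the environment is $K_h$-minor-free.

### A. Distinguishable States

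For a finitely supported distribution $\mu$ on tasks, put

$$
d_\mu(s,s')=E_{V\sim\mu}|V(s)-V(s')|.
$$

**Theorem 1** There is an absolute constant $C$ with the following property. For every finitely supported distribution $\mu$ on $k$-sparse tasks, any set of states with pairwise distances $d_\mu>\delta$ has at most

$$
N(\delta)=(2k)^{(h/\delta)^{Ch^2}}
$$

elements.

**Proof:** See appendix.

Taking a maximal such set gives a map $c:S\to S$ with at most $N(\delta)$ values and $d_\mu(s,c(s))\le\delta$ for all $s$. We call $c$ a *$\delta$-net map*.

Theorem 1 also bounds the fat-shattering dimension at scale $\alpha$ by $8\ln N(\alpha/4)$. To see this, take $\mu$ uniform on $d$ shattered tasks. The Gilbert–Varshamov bound gives at least $e^{d/8}$ binary words that differ pairwise in more than $d/4$ places, and their states have pairwise distances above $\alpha/4$.

### B. Learning Method

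Fix any distribution $\nu$ on states, for example the uniform distribution or the distribution of starting states.

**Definition 3** The *inconsistency* of $f:S\to[0,1]$ with a partition $\Pi$ is

$$
\mathrm{err}(f,\Pi)=\min_{\hat f}E_{s\sim\nu}|f(s)-\hat f(s)|,
$$

where $\hat f$ ranges over the functions that are constant on each block.

The following rule is a value-based form of the refinement in [1]. As there, the agent has access to the flat value function of its current task. It starts with $\Pi=\{S\}$ and treats each arriving task $V$ as follows.

- If $\mathrm{err}(V,\Pi)\le\delta$, it keeps $\Pi$.
- Otherwise it *refines* $\Pi$, splitting each block according to $\lfloor4V(s)/\delta\rfloor$.

In both cases, $V$ has inconsistency at most $\delta$ with all later partitions.

**Theorem 2** For every $\nu$ and every sequence of $k$-sparse tasks, the number of refinements is at most

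$$
L=8\delta^{-2}\ln N(\delta/4)=(h/\delta)^{O(h^2)}\ln(2k).
$$

The partition never has more than $(1+4/\delta)^L$ blocks.

**Proof:** See appendix.

Now present inconsistent goals for as long as any exist. The process ends with **at most $(h/\delta)^{O(h^2)}$ subgoals whose partition represents the optimal value function of every goal with mean error at most $\delta$**. For each goal, the states with error above $\sqrt\delta$ have $\nu$-measure at most $\sqrt\delta$.

Some exceptional states are unavoidable. For $\gamma=1/2$, the function $V_g$ separates $g$ from every other state by at least $1/2$.

The test can also use action values. Fix $r$ options that are available everywhere, and let

$$
Q_{V,o}(s)=R(s,o)+\sum_{s'}F(s'|s,o)V(s').
$$

For a primitive action, this is the optimal action value outside $Z_V$. Assume that the normalization puts these functions in $[0,1]$ as well.

**Corollary 1** If the rule is applied to any sequence of functions $Q_{V,o}$ with $k$-sparse $V$, it refines at most $r(h/\delta)^{O(h^2)}\ln(2k)$ times.

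**Proof:** See appendix.

### C. Action-Dependent Partitioning

Let $g_1,\dots,g_n$ be subgoals, and let $o_i$ follow an optimal policy for $V_{g_i}$ until it is at $g_i$. Then $F(\cdot|s,o_i)$ is concentrated on $g_i$ and has mass $V_{g_i}(s)$. A partition is therefore $\delta$-stable in the sense of [1, Definition 4] exactly when every $V_{g_i}$ varies by at most $\delta$ on every block.

**Theorem 3** There is a constant $c(h,\delta)$ such that any $n\ge2$ subgoal options have a $\delta$-stable partition with at most $n^{c(h,\delta)}$ blocks.

**Proof:** See appendix.

*1) Example:* Suppose that rewards are collected only at subgoals, and that arriving at $g_i$ has value $w_i\in[0,1]$. Option $o_i$ then has value $w_iV_{g_i}(s)$. Choosing for a whole block the option that is best at one of its states loses at most $2\delta$. If the subgoals are made singleton blocks, only the first decision incurs this loss. One partition of polynomial size thus serves all such rewards, from every starting state, to within $2\delta$ of the best policy over these options.

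## VI. LOWER BOUNDS

Both constructions use the following observation.

*If $d$ tasks are shattered with gap $8\delta$ and $\nu$ is uniform on the states $s_x$, then a partition with inconsistency at most $\delta$ for all $d$ tasks has at least $e^{d/8}$ blocks.*

Indeed, comparing the best block-constant approximation of $V_i$ with $\theta_i$ predicts $x_i$ from the block. A wrong prediction requires an error of at least $4\delta$, so it has probability at most $1/4$. By Pinsker's inequality, the mutual information between $x_i$ and the block is at least $1/8$. The bits are independent, so the entropy of the block is at least $d/8$.

### A. A Deterministic Domain

**Theorem 4** If a graph has a $K_{d+2^d}$ minor, then one of its subgraphs is the transition graph of a deterministic environment in which $d$ goals are shattered with gap $1/2$.

**Proof:** Name the branch sets $C_1,\dots,C_d$ and $B_x$, $x\in\{0,1\}^d$. Choose $g_i\in C_i$ and $s_x\in B_x$. Allow the agent to stay in place, to move along edges inside a branch set, and to cross from $B_x$ to $C_i$ when $x_i=1$. Choose $\gamma$ with $\gamma^{|S|}\ge1/2$. Then $V_{g_i}(s_x)\ge1/2$ if $x_i=1$, and $V_{g_i}(s_x)=0$ otherwise. □

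Together with Theorem 2, this gives a characterization. Fix $\delta\le1/16$ and a class of graphs closed under subgraphs. The number of refinements is bounded over all its environments, distributions $\nu$ and goal sequences **if and only if the class excludes a minor**. The same example needs $2^d$ blocks for $\delta$-stability.

### B. A Stochastic Domain

**Theorem 5** If $\delta\le1/(32h^{3/2})$, then there is a $K_h$-minor-free environment in which at least $(32h^{3/2}\delta)^{-(h-3)/2}$ goals are shattered with gap $8\delta$. For $h=4$ it is planar.

**Proof:** Let $b=h-2$ and $\alpha^2=32\sqrt b\,\delta$. For each point $v$ of $(\alpha\mathbb Z)^{b-1}\cap[0,b^{-1/2}]^{b-1}$, form the unit vector $(v,\sqrt{1-|v|^2})$. This gives nonnegative vectors $w_1,\dots,w_d$ with

$$
d\ge(32b^{3/2}\delta)^{-(b-1)/2},\qquad \langle w_i,w_j\rangle\le1-\alpha^2/2\quad(i\ne j).
$$

The states are junctions $y_1,\dots,y_b$, absorbing goals $g_1,\dots,g_d$, and starting states $s_x$. Each junction and each starting state also has its own absorbing trap.

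At $y_a$, action $i$ reaches $g_i$ with probability $w_i(a)$. At $s_x$, action $j$ is available when $x_j=1$, and it reaches $y_a$ with probability $w_j(a)/\sqrt b$. Remaining probability goes to the trap. Each $s_x$ also has an action leading directly to its trap. With $\gamma^2=1/2$,

$$
V_{g_i}(s_x)=\frac1{2\sqrt b}\max_{j:x_j=1}\langle w_j,w_i\rangle,
$$

where an empty maximum is zero. The gap is at least $\alpha^2/(4\sqrt b)=8\delta$.

Apart from leaves, the graph is $K_{b,d+2^d}$, which is planar for $b=2$. Among $b+2$ branch sets in this graph, two would contain no junction and so would not be adjacent. Hence there is no $K_h$ minor. □

For fixed $h$, the worst-case logarithm of the number of blocks needed for all goals therefore lies between $\Omega_h(\delta^{-(h-3)/2})$ and $(h/\delta)^{O(h^2)}$. Letting $\delta\to0$ shows that planar stochastic environments have unbounded pseudodimension, unlike the deterministic ones of [12].

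## VII. CONCLUSION

A state abstraction built from subgoals stops growing in every minor-free environment, after a number of refinements that does not depend on the size of the environment or the horizon. Among subgraph-closed classes of transition graphs, this property characterizes those that exclude a minor.

The constants are large, and a gap remains between the exponents $(h-3)/2$ and $O(h^2)$. Theorem 2 concerns the representation of values. It does not bound the experience needed to learn them, nor does it give a near-optimal abstract policy for every new goal.

## APPENDIX

### A. Optimal Trajectories

Fix $\mu$. Add a point $\dagger$ at which every task has value zero, and put

$$
\bar V=E_{V\sim\mu}V,\qquad u_V=V-\bar V\in[-1,1].
$$

For a task $U$, the *$U$-trajectory* $(X_n)$ from $s$ starts at $s$ and is absorbed in $Z_U\cup\{\dagger\}$. Elsewhere it moves to $\dagger$ with probability $1-\gamma$. With probability $\gamma$ it follows a fixed action attaining the maximum in $TU$. Absorption is almost sure, so $X_\infty$ is defined.

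**Lemma 1** Along a $U$-trajectory, $(V-U)(X_n)$ is a supermartingale for every task $V$. For stopping times $\sigma_0\le\sigma_1\le\cdots\le\infty$,

$$
E\sum_b\big(u_V(X_{\sigma_{b+1}})-u_V(X_{\sigma_b})\big)^2\le16.
$$

**Proof:** At a state outside $Z_U$, subtract the Bellman equality for $U$ from the Bellman inequality for $V$, both at the action used by $U$. The background reward cancels, which gives the first claim.

Thus $y_b=1-(V-U)(X_{\sigma_b})$ is a submartingale in $[0,2]$, and

$$
E(y_{b+1}-y_b)^2=Ey_{b+1}^2-Ey_b^2-2E[y_b(y_{b+1}-y_b)]\le Ey_{b+1}^2-Ey_b^2.
$$

The sum over $b$ is at most 4. The same holds for $\bar V-U$, which is an average of such supermartingales. Finally, use $u_V=(V-U)-(\bar V-U)$ and $(x-y)^2\le2x^2+2y^2$. □

### B. A Representative Sample of Tasks

Set

$$
\eta=\delta/26,\qquad t=\lceil(h/\eta)^{4h}\rceil,\qquad M=\lceil4h^2/\eta\rceil.
$$

For a list $J=(V_1,\dots,V_t)$, write $u_j=u_{V_j}$. Say that $J$ *represents* $Y\subseteq S$ if, with probability at least $1-2\eta$ over $V\sim\mu$, some $j$ satisfies $|u_V(y)-u_j(y)|\le3\eta$ for all $y\in Y$.

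**Lemma 2** Fix $s$. Draw the members of $J$ independently from $\mu$, and then draw $M$ independent $V_j$-trajectories from $s$ for each $j$. With probability at least $3/4$, $J$ represents every set of at most $h-1$ states visited by these trajectories.

**Proof:** Cut each trajectory at times $\sigma_0=0,\sigma_1,\dots$, where $\sigma_{b+1}$ is the first $n>\sigma_b$ with

$$
\mu\Big\{V:\max_{\sigma_b\le r\le n}|u_V(X_r)-u_V(X_{\sigma_b})|>\eta\Big\}>\eta/h,
$$

or $\infty$ if there is none. A *segment* consists of the times $\sigma_b\le n<\sigma_{b+1}$.

For fixed $V$, insert between $\sigma_b$ and $\sigma_{b+1}$ the first time at which $u_V$ has moved by more than $\eta$, capped at $\sigma_{b+1}$. Apply Lemma 1 to these stopping times and average over $V$. This gives

$$
\eta^2\,\frac\eta h\,E\,\#\{b:\sigma_{b+1}<\infty\}\le16.
$$

A trajectory therefore has at most $17h/\eta^3$ segments in expectation. With probability at least $7/8$, all trajectories together have at most $B=\lceil136tMh/\eta^3\rceil$ segments.

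Label a segment by its task index, its trajectory index and its position $b<B$. Fix a tuple of $h-1$ labels, allowing repetitions, and condition on the tasks and trajectories it names. At least $t-h$ members of $J$ are still independent samples from $\mu$.

Suppose that the named segments exist. Call $V$ *steady* if, on each of them, $u_V$ stays within $\eta$ of its initial value. By construction, steady tasks have mass at least $1-\eta$.

Divide $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. Classify the steady tasks by the intervals containing their $h-1$ initial values. There are at most $D=(3/\eta)^{h-1}$ classes, and two tasks in one class differ by at most $3\eta$ throughout the named segments.

Classes of mass below $\eta/D$ have total mass at most $\eta$. So $J$ represents the union of the named segments if it meets all the other classes. It misses any one of them with probability at most $e^{-(t-h)\eta/D}$.

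Our parameters satisfy $tMB\le t^3$, $D/\eta\le t^{1/4}$, $h\le t^{1/16}$ and $t\ge100^{16}$. The union bound over tuples and classes is therefore at most

$$
(tMB)^{h-1}D\,e^{-(t-h)\eta/D}\le t^{3h}e^{-t^{3/4}/2}\le1/8.\qquad\square
$$

### C. Funnels in Minor-Free Graphs

Let $H$ be a finite graph with a pseudometric $\rho$ on its vertices, and let $\epsilon>0$. A vertex set is *small* if it is connected and has $\rho$-diameter at most $\epsilon$.

For a vertex set $W$ and $x,y\notin W$, let $D_W(x,y)$ be the least $r$ for which there is a sequence $x=x_0,\dots,x_r=y$ with each consecutive pair contained in a small set disjoint from $W$. It is $\infty$ if no such chain exists. The closed ball $B_W(x,r)$ of this distance is connected, avoids $W$, and has $\rho$-diameter at most $2r\epsilon$. Enlarging $W$ cannot decrease $D_W$.

**Lemma 3** Let $H$ be $K_h$-minor-free, and let $m\ge2^{h+4}$ and $\ell\ge3h$ be integers. Let $\Lambda$ be a set of at least $m^{(3\ell)^{h-1}}$ vertices with pairwise distances $\rho>6h\epsilon$. Then there are $q\le h-2$ connected sets $Y_1,\dots,Y_q$, with union $W$, such that:

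- each $Y_a$ has $\rho$-diameter at most $6h\epsilon$;
- at least $m$ vertices $s\in\Lambda\setminus W$ have pairwise disjoint balls $B_W(s,\ell)$.

**Proof:** Put $r_q=3(h-1-q)$ and $N_q=m^{(3\ell)^{h-1-q}}$. We repeatedly shrink $\Lambda$. We maintain an integer $i\ge3h$ and disjoint connected sets $Y_1,\dots,Y_q$, whose union $W$ avoids $\Lambda$, such that:

(a) $D_W(s,s')>2i$ for distinct $s,s'\in\Lambda$;

(b) every $Y_a$ has an edge to $B_W(s,i-r_q)$ for every $s\in\Lambda$.

These hold initially with $q=0$ and $i=3h$. While $i<\ell$ and $q\le h-2$, let $K=N_{q+1}$ and distinguish two cases.

**Case 1:** *Some $x\notin W$ has more than $K$ members of $\Lambda$ within $D_W$-distance $i+3$.*

By (a), at most one of them is within distance $i$. Replace $\Lambda$ by the others, of which there are at least $K$. Add the set $Y=B_W(x,r_q)$, which has $\rho$-diameter at most $6h\epsilon$.

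For $s\in\Lambda$ we have $D_W(s,x)>i$, so $Y$ misses $B_W(s,i-r_q)$. Deleting $Y$ leaves this ball unchanged. Since $r_{q+1}<r_q$, the old sets satisfy (b) with $q+1$ in place of $q$.

A chain of at most $i+3-r_q=i-r_{q+1}$ small sets avoiding $W$ leads from $s$ into $Y$. Follow a path through each set in turn, and stop just before first entering $Y$. Connected subsets of small sets are small, so the vertex reached lies in $B_{W\cup Y}(s,i-r_{q+1})$. Thus $Y$ also satisfies (b). Property (a) persists. Increase $q$ by one.

**Case 2:** *There is no such $x$.*

Form a graph $\Gamma$ on $\Lambda$ by joining the pairs with $D_W\le2i+2$. For each edge $e=ss'$, choose $x_e$ within distance $i+1$ of both ends. Choose two small sets that avoid $W$ and contain $x_e$, one meeting $B_W(s,i)$ and the other meeting $B_W(s',i)$. Let $C_e$ be their union.

Select each member of $\Lambda$ independently with probability $1/K$. Say that $e$ *survives* if its ends are selected and no other member within distance $i+3$ of $x_e$ is selected. This has probability at least $K^{-2}(1-1/K)^K\ge1/(4K^2)$.

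If $e$ survives, then $C_e$ misses the radius-$i$ ball of every other selected member, since that member would otherwise be within distance $i+1$ of $x_e$. If distinct edges $e,e'$ survive, then $C_e$ and $C_{e'}$ are disjoint. Otherwise $D_W(x_e,x_{e'})\le2$, which puts both ends of $e'$ within distance $i+3$ of $x_e$.

The selected members and the surviving edges therefore form a minor of $H$. By Mader's theorem [21], a $K_h$-minor-free graph on $n$ vertices has at most $2^hn$ edges. Taking expectations shows that $\Gamma$ has at most $2^{h+2}K|\Lambda|$ edges. By Turán's theorem, it has an independent set of size at least

$$
\frac{|\Lambda|}{2^{h+3}K+1}\ge\frac{|\Lambda|}{K^2}.
$$

Replace $\Lambda$ by this set and increase $i$ by one. Both invariants persist.

**Termination.** When a value $q$ is first reached, $|\Lambda|\ge N_q$. For $q\le h-2$ we have $N_q=K^{3\ell}$. Case 2 occurs at most $\ell$ times, so $|\Lambda|\ge m$ at all times.

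If $q=h-1$ were reached, the sets $Y_a$ and the balls $B_W(s,i)$ would form a $K_{h-1,h-1}$ minor. Contracting a matching of $h-2$ edges would give a $K_h$ minor. Hence the process ends with $i=\ell$ and $q\le h-2$, and (a) gives the disjoint balls. □

### D. The Main Bound

**Theorem 1** *A set of states with pairwise distances $d_\mu>\delta$ has at most $(2k)^{(h/\delta)^{Ch^2}}$ elements.*

**Proof:** With $\eta,t,M$ as above, put

$$
\epsilon=\frac\eta{6h^2},\qquad
\ell=\Big\lceil\frac{400t}{\eta\epsilon^2}\Big\rceil,\qquad
m=tk+\big\lceil2^{h+4}(3/\eta)^t\big\rceil.
$$

Since $t$ and $\ell$ are $(h/\delta)^{O(h)}$, it suffices to rule out such a set $\Lambda$ of size at least $(6/\eta)m^{(3\ell)^{h-1}}$.

*Step 1: Fixing the sample.* Keep a fraction at least $\eta/3$ of $\Lambda$ on which $\bar V$ varies by at most $\eta$.

Call $s$ *good* for $J$ if, conditionally on $J$, the event of Lemma 2 has probability at least $1/2$. By Markov's inequality, each $s$ is good with probability at least $1/2$. Fix a list $J$ for which at least half of the remaining states are good, and keep only those states.

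*Step 2: Finding funnels.* Define

$$
\rho(x,y)^2=E_{V\sim\mu}(u_V(x)-u_V(y))^2+\sum_{j=1}^t(u_j(x)-u_j(y))^2.
$$

This is the distance between the images of $x$ and $y$ in a Euclidean space. Subdivide each edge $xy$ of $G$ into $\max(1,\lceil\rho(x,y)/\epsilon\rceil)$ edges, placing the images of the new vertices evenly on the line segment. The resulting graph $H$ is still $K_h$-minor-free.

Distinct members of $\Lambda$ satisfy $\rho>25\eta>6h\epsilon$. Lemma 3 therefore gives sets $Y_1,\dots,Y_q$ of diameter at most $\eta/h$, and $m$ states with disjoint balls $B_W(s,\ell)$. At most $tk$ of these balls meet $\bigcup_jZ_{V_j}$. Let $\Lambda'$ consist of the centers of the other balls.

Define the *funnel* $Y'_a$ to be $Y_a\cap S$ if this is nonempty. Otherwise $Y_a$ lies inside one subdivided edge, and $Y'_a$ consists of one end of that edge. Each funnel has diameter at most $\eta/h$. Because $Y_a$ is connected, any walk in $G$ whose subdivision meets $Y_a$ visits $Y'_a$.

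*Step 3: Trajectories use the funnels.* Take a $V_j$-trajectory from $s\in\Lambda'$. Let $\tau_0=0$, and let $\tau_{b+1}$ be the first later time at which its $\rho$-distance from $X_{\tau_b}$ exceeds $\epsilon/2$. When $\tau_{b+1}<\infty$, call that distance $\Delta_b$. Lemma 1 gives $E\sum_b\Delta_b^2\le16(t+1)$.

Suppose that the trajectory ends in $Z_{V_j}$. Its part from $\tau_b$ to $\tau_{b+1}-1$, including subdivision vertices, lies in a Euclidean ball of radius $\epsilon/2$ and is therefore small. The next edge has at most $3/2+\Delta_b/\epsilon$ parts, each of them small. Since $\Delta_b>\epsilon/2$, the whole walk is a chain of at most

$$
1+\sum_b\Big(\frac52+\frac{\Delta_b}\epsilon\Big)\le1+\frac{12}{\epsilon^2}\sum_b\Delta_b^2
$$

small sets. The right side has expectation at most $400t/\epsilon^2$, so it exceeds $\ell$ with probability at most $\eta$. As $B_W(s,\ell)$ misses $Z_{V_j}$,

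$$
\Pr(\text{the trajectory ends in }Z_{V_j}\text{ and visits no funnel})\le\eta. \tag{1}
$$

Let $I(s)$ be the set of indices $a$ such that, for some $j$, the $V_j$-trajectory from $s$ visits $Y'_a$ with probability at least $\eta/h$. Stop a $V_j$-trajectory when it first visits a funnel indexed by $I(s)$. By (1) and the definition of $I(s)$, it ends in such a funnel or at $\dagger$, except with probability at most $2\eta$.

Apply optional stopping to the supermartingale $V_{j'}-V_j=u_{j'}-u_j$, which lies in $[-1,1]$. Then exchange $j$ and $j'$. We obtain

$$
|u_j(s)-u_{j'}(s)|\le2\eta+\max_{a\in I(s),\ y\in Y'_a}|u_j(y)-u_{j'}(y)|, \tag{2}
$$

where an empty maximum is zero.

*Step 4: Representing the funnels.* For $s\in\Lambda'$, draw the trajectories of Lemma 2 with $J$ fixed. The probability that they miss some funnel indexed by $I(s)$ is at most $h(1-\eta/h)^M\le1/4$. The event of Lemma 2 has probability at least $1/2$, because $s$ is good. So with positive probability that event holds and no such funnel is missed.

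Hence there are states $y_a(s)\in Y'_a$, $a\in I(s)$, such that $J$ represents

$$
\{s\}\cup\{y_a(s):a\in I(s)\}.
$$

*Step 5: Two close states.* Since $|\Lambda'|>2^h(3/\eta)^t$, there are distinct $s,s'\in\Lambda'$ with $I(s)=I(s')$ and $|u_j(s)-u_j(s')|\le\eta$ for all $j$. Put

$$
e(V)=\max_{a\in I(s)}|u_V(y_a(s))-u_V(y_a(s'))|.
$$

There are fewer than $h$ funnels, each of diameter at most $\eta/h$, so $E_\mu e(V)\le\eta$.

With probability at least $1-4\eta$ over $V$, Step 4 supplies two indices $j,j'$. The function $u_j$ is within $3\eta$ of $u_V$ at $s$ and at all $y_a(s)$. The function $u_{j'}$ is within $3\eta$ of $u_V$ at $s'$ and at all $y_a(s')$. For $a\in I(s)$ and $y\in Y'_a$, it follows that

$$
|u_j(y)-u_{j'}(y)|\le\frac\eta h+3\eta+e(V)+3\eta+\frac\eta h\le7\eta+e(V).
$$

By (2), $|u_j(s)-u_{j'}(s)|\le9\eta+e(V)$. Passing through $u_j(s)$, $u_{j'}(s)$ and $u_{j'}(s')$ gives

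$$
|u_V(s)-u_V(s')|\le3\eta+\big(9\eta+e(V)\big)+\eta+3\eta=16\eta+e(V).
$$

For the remaining tasks the difference is at most 2. Its mean is therefore at most $16\eta+\eta+8\eta=25\eta$. Adding $|\bar V(s)-\bar V(s')|\le\eta$ gives $d_\mu(s,s')\le26\eta=\delta$, a contradiction. □

### E. Refinement and Stability

**Theorem 2** *The rule refines at most $8\delta^{-2}\ln N(\delta/4)$ times.*

**Proof:** Suppose that $f_1,\dots,f_n$ cause the first $n$ refinements. Let $\mu$ be uniform on them, and let $c$ be a $\delta/4$-net map for $\mu$. Draw $s\sim\nu$ and put

$$
\xi_i=\frac\delta4\Big\lfloor\frac{4f_i(s)}\delta\Big\rfloor,\qquad
\alpha_i=E|f_i(s)-f_i(c(s))|.
$$

The average of the $\alpha_i$ is at most $\delta/4$. The tuple $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$ identifies the block of $s$ before refinement $i$.

Given $\xi_{<i}$, let $c'$ have the conditional law of $c(s)$ and be independent of $s$. Since $f_i$ has inconsistency above $\delta$ with these blocks, $E|f_i(s)-f_i(c')|>\delta$. Hence

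$$
E|\xi_i-f_i(c')|>\frac{3\delta}4,\qquad
E|\xi_i-f_i(c(s))|\le\frac\delta4+\alpha_i.
$$

The integrands lie in $[0,1]$. So the laws of $(\xi_{<i},\xi_i,c(s))$ and $(\xi_{<i},\xi_i,c')$ have total variation distance at least $\delta/2-\alpha_i$. Their relative entropy is the conditional mutual information $I(\xi_i;c(s)\mid\xi_{<i})$. The chain rule, Pinsker's inequality and convexity give

$$
\ln N(\delta/4)\ge\sum_{i=1}^nI(\xi_i;c(s)\mid\xi_{<i})
\ge2\sum_{i=1}^n\Big(\frac\delta2-\alpha_i\Big)_+^2\ge\frac{n\delta^2}8.
$$

Each refinement multiplies the number of blocks by at most $1+4/\delta$, which gives the bound on the partition. □

**Corollary 1** *For the action values of $r$ options, the rule refines at most $r(h/\delta)^{O(h^2)}\ln(2k)$ times.*

**Proof:** The preceding proof needs only a $\delta/4$-net map for each finitely supported distribution on pairs $(V,o)$. For each option of positive probability, let $\mu_o$ be the conditional law of $V$. Put $\alpha=\delta/24$ and $p=\lceil\alpha^{-2}\rceil$.

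For each $s$ and $o$, sample $p$ points from $F(\cdot|s,o)$, placing the missing mass at $\dagger$. A variance bound shows that, for some sample, the average of $V$ is within $\alpha$ of $\sum_{s'}F(s'|s,o)V(s')$ in $\mu_o$-mean. Apply an $\alpha$-net map for $\mu_o$ to the sampled states, and round $R(s,o)\in[-1,1]$ to within $\alpha$.

These data determine $Q_{V,o}(s)$ to mean error $3\alpha$. Over all options they take at most $\big(3(N(\alpha)+1)^p/\alpha\big)^r$ values. States with the same data are within mean distance $6\alpha=\delta/4$. Choosing one state for each value gives the required net map. □

**Theorem 3** *Any $n\ge2$ subgoal options have a $\delta$-stable partition with at most $n^{c(h,\delta)}$ blocks.*

**Proof:** Write $V_i=V_{g_i}$ and $\alpha=\delta/6$. We use the following consequence of Pollard's inequality [22, Theorem 29.1].

*Suppose that a class of $[0,1]$-valued functions on a finite set has an $L^1$ cover of radius $\alpha/10$ and size at most $K$ under every probability measure. Let $p>128\alpha^{-2}\ln(8K)$. Then every probability measure has a $p$-tuple in its support over which the average of each function is within $\alpha$ of its mean.*

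First apply this to the functions $i\mapsto|V_i(s)-V_i(s')|$. By Theorem 1, we may take $K=N(\alpha/20)^2$, so $p$ depends only on $h$ and $\delta$.

For each $p$-tuple of subgoals, take the image of an $\alpha$-net map for its empirical distribution. Let $\mathcal C$ be the union of these images, so that $|\mathcal C|\le N(\alpha)n^p$. For every state $s$ and every distribution $\mu$ on the subgoals, some $z\in\mathcal C$ satisfies $d_\mu(s,z)\le2\alpha$. By the minimax theorem, there is a distribution $\lambda_s$ on $\mathcal C$ with

$$
E_{z\sim\lambda_s}|V_i(s)-V_i(z)|\le2\alpha\qquad\text{for all }i.
$$

Next apply the same fact to the functions $V_i$ on $S$. Under any measure, Theorem 2 approximates all of them to within $\alpha/20$ on one partition of bounded size. Rounding the block values to within $\alpha/20$ gives a cover whose size depends only on $h$ and $\delta$.

Thus there is $p'=p'(h,\delta)$ such that every $s$ has a tuple $(z_1,\dots,z_{p'})$ in the support of $\lambda_s$ with

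$$
\Big|V_i(s)-\frac1{p'}\sum_{j=1}^{p'}V_i(z_j)\Big|\le3\alpha\qquad\text{for all }i.
$$

Group the states by their tuples. Every $V_i$ varies by at most $6\alpha=\delta$ on each group, and there are at most $(N(\alpha)n^p)^{p'}\le n^{c(h,\delta)}$ groups. □
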